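\documentclass[11pt]{article}

\usepackage{booktabs}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\p}{\ensuremath{\mathrm{P}}}
\newcommand{\fpt}{\ensuremath{\mathrm{FPT}}}
\newcommand{\wone}{\ensuremath{\mathrm{W[1]}}}
\newcommand{\wtwo}{\ensuremath{\mathrm{W[2]}}}
\newcommand{\dsb}{\textsc{Destructive Shift Bribery}}
\newcommand{\pc}{\textsc{Prefix Cover}}
\newcommand{\clique}{\textsc{Clique}}
\newcommand{\mis}{\textsc{Multicolored Independent Set}}
\newcommand{\blank}{\mathord{\ast}}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\maj}{maj}

\title{Short Proofs for Destructive Shift Bribery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
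  We give a simpler proof of the complexity classification of \dsb{} due to
  Kaczmarczyk and Faliszewski. The problem asks whether a candidate can be
  stopped from being the unique winner of an election by paying voters, within
  a budget, to rank this candidate lower. It is in $\p$ for scoring protocols
  (with unary scores or unary prices), Bucklin, Simplified Bucklin, and Maximin.
  For Copeland$^\alpha$ it is $\np$-complete, and it is $\wone$-hard for each of
  the parameters budget, number of affected voters, and number of voters, even
  with unit prices. We derive all the algorithms from one recurrence and all
  the Copeland results from one election, whose scores can be read off three
  preference orders. The same election also gives $\wtwo$-hardness for Copeland
  with unit prices, parameterized by the number of affected voters.
\end{abstract}

\sloppy

\section{Introduction}

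We revisit the \dsb{} problem, which Kaczmarczyk and Faliszewski~\cite{KF}
introduced as a model of negative campaigning. A briber wants to stop a despised
candidate $d$ from being the unique winner of an election. Each voter quotes a
price for moving $d$ down by any given number of positions, and the briber has a
limited budget. Kaczmarczyk and Faliszewski found that the briber's task is easy
for several classic rules but hard for Copeland. Our aim is to prove this with
less work.

Most of the work lies in the Copeland case. With unit prices no voter can be
made too expensive to bribe, so a reduction has to control what happens in every
vote, including the votes that are only there to set the scores. The original
proof does this twice, with two different elections. We show that one election
is enough, and that it can be analyzed without any reference to graphs. We count
losses rather than wins. A cycle of three large blocks gives every irrelevant
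candidate many losses, so none of their scores has to be computed. The same
cycle puts a different block right behind $d$ in each of the three score-setting
preference orders, which makes bribing these votes useless. Finally, the rival
of $d$ is first in one of these orders and last in another, so the rival's
position in the third order fixes its score.

\subsection{Related Work}

Shift bribery goes back to Elkind et al.~\cite{EFS}. For its constructive form,
Bredereck et al.~\cite{BCFNN,BFNT} and Knop et al.~\cite{KKM} studied
parameterized complexity, and Faliszewski et al.~\cite{FMS} studied
approximability. Boehmer et al.~\cite{BBFN} considered counting variants,
including a destructive one. For the classification treated here, the only
earlier proof that we know of is the one in~\cite{KF}.

We reuse several ideas. The conditions that certify the defeat of $d$ under
scoring protocols, Bucklin, and Maximin are essentially those of~\cite{KF}. Our
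recurrence is the usual one for knapsack problems; a similar one appears
in~\cite[Lemma~3]{FMS}, and exchanging the roles of prices and scores was already
used by Faliszewski et al.~\cite{FHH}. Kouteck\'y et al.~\cite{KMVS} also treat
several rules at once through linear winning conditions, in a continuous model.

On the hardness side, viewing shifts as a covering problem is familiar from the
study of Dodgson scores~\cite{Car,FJLRS}. Votes that cancel in pairs go back to
McGarvey~\cite{McG}, and our three blocks form Condorcet's cycle. The encoding of
\clique{} is a pared-down form of the one in~\cite[Theorem~6]{KF} (see
also~\cite[Theorem~4]{BCFNN}). Selecting a vertex by reading a list from both
ends is a gadget of Bredereck et al.~\cite[Theorem~2]{BFNT}, which is also used
in~\cite[Theorem~7]{KF}.

\subsection{Our Contribution}

We prove the following theorem, which collects Theorems~1--8 and
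Corollaries~1--2 of~\cite{KF} (we use the numbering of the arXiv version).

\begin{theorem}[Kaczmarczyk and Faliszewski]\label{thm:main}
  In the unique-winner model, \dsb{} is:
  \begin{enumerate}
  \item in $\p$ for scoring protocols given in the input, provided that the
    scores or the prices are encoded in unary (this covers $k$-Approval and
    Borda with arbitrary prices), and $\np$-complete if both are encoded in
    binary;
  \item in $\p$ for Bucklin, Simplified Bucklin, and Maximin;
  \item for Copeland$^\alpha$ with any rational $\alpha\in[0,1]$,
    $\np$-complete and $\wone$-hard for each of the parameters budget, number
    of affected voters, and number of voters, even with unit prices.
  \end{enumerate}
\end{theorem}

The side remarks of~\cite{KF} on fixed-parameter tractability, which follow by
brute force or from~\cite{KKM}, are not part of this theorem. Our proof assumes
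only the hardness of textbook problems, and it is simpler than the original in
the following ways:
\begin{enumerate}
\item The original Copeland proofs use two elections, with seven and eleven
  kinds of votes, and three tables of scores and margins. We use one election
  with five kinds of votes and need no such tables
  (Lemma~\ref{lem:election}). This election is the main new ingredient.
\item The two graph reductions no longer involve elections. Each becomes a short
  counting argument about prefixes of words.
\item One recurrence (Lemma~\ref{lem:dp}) replaces a greedy algorithm and three
  rule-specific dynamic programs with their variants. In particular, Maximin
  needs neither a normal form for solutions nor a case analysis of the votes.
\end{enumerate}

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:results} proves
Theorem~\ref{thm:main} rule by rule, as
Theorems~\ref{thm:scoring}--\ref{thm:maximin}, and Section~\ref{sec:conclusions}
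gives a summary.

\section{Preliminaries}\label{sec:prelim}

We abbreviate $\{1,\ldots,t\}$ to $[t]$.

\subsection{Elections and Election Rules}

An election has a set $C$ of $m$ candidates and $n\geq 1$ voters, each of whom
ranks $C$ from best to worst. A set written inside a preference order stands for
its members in any order. Let $N(c,c')$ be the number of voters who rank $c$
above $c'$. The \emph{margin} of $c$ over $c'$ is $N(c,c')-N(c',c)$. If it is
positive, then $c$ \emph{defeats} $c'$ and $c'$ \emph{loses} to $c$. Except under
Simplified Bucklin, the winners are the candidates of maximum score.

\begin{description}
\item[Scoring protocols.] Given integers $\alpha_1\geq\cdots\geq\alpha_m\geq0$,
  a candidate earns $\alpha_j$ points from every vote that has it in position
  $j$. Borda has $\alpha_j=m-j$. Under $k$-Approval, $\alpha_j$ is $1$ for
  $j\leq k$ and $0$ otherwise.
\item[Bucklin and Simplified Bucklin.] Let $\score^k(c)$ be the $k$-Approval
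  score of $c$, with $\score^0(c)=0$, and let $\maj=\lfloor n/2\rfloor+1$. The
  winning round is the least $\ell$ for which some $c$ has
  $\score^\ell(c)\geq\maj$. Simplified Bucklin elects all such $c$. Bucklin uses
  $\score^\ell$ as the score.
\item[Copeland$^\alpha$.] A candidate earns one point per opponent that it
  defeats, and $\alpha$ points per opponent over which its margin is zero.
\item[Maximin.] Candidate $c$ has score $\min_{c'\neq c}N(c,c')$.
\end{description}

\subsection{Destructive Shift Bribery}

An instance consists of an election, a candidate $d$, a budget $B\in\mathbb N$,
and for each voter $i$ a nondecreasing price function $\rho_i$ with
$\rho_i(0)=0$. The value $\rho_i(s)\in\mathbb N\cup\{\infty\}$ is the price of
moving $d$ down by $s$ positions in vote $i$. It is infinite if fewer than $s$
candidates are below $d$, and the finite values are listed in the input. Under
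\emph{unit prices}, $\rho_i(s)=s$ whenever the shift is possible.

A \emph{bribery} is a vector $(s_1,\ldots,s_n)$ of shifts with finite prices. It
costs $\sum_i\rho_i(s_i)$ and \emph{affects} the voters with $s_i>0$. It is
\emph{successful} if $d$ is not the unique winner afterwards. The question is
whether some successful bribery costs at most $B$. Note that a bribery never
changes the relative order of two candidates other than $d$.

\subsection{Parameterized Complexity}

All our reductions run in polynomial time. Such a reduction transfers $\wone$-
or $\wtwo$-hardness if the new parameter is bounded by a computable function of
the old one. When the parameter is the number of affected voters, the instance
includes a bound on this number. We use the following standard facts;
see~\cite{Karp} and~\cite[Chapter~13]{Cyg}.
\begin{enumerate}
\item \textsc{Partition} (given positive integers with sum $2H$, do some of them
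  sum to $H$?) is $\np$-hard.
\item \clique{} (does a graph have $k$ pairwise adjacent vertices?) is
  $\np$-hard, and $\wone$-hard for the parameter $k$.
\item \mis{} (given a graph whose vertices are partitioned into $h$ nonempty
  color classes, is there an independent set with one vertex from each class?)
  is $\wone$-hard for the parameter $h$.
\item \textsc{Set Cover} (is a set $U$ the union of at most $k$ of its given
  subsets?) is $\wtwo$-hard for the parameter $k$. This fact is not needed for
  Theorem~\ref{thm:main}.
\end{enumerate}

\section{Results}\label{sec:results}

For all our rules the problem is in $\np$, since a bribery can be checked in
polynomial time. We begin with the tool behind all the algorithms.

A \emph{tally} is a function of the bribery of the form $\sum_{i=1}^n g_i(s_i)$,
given by listing the integers $g_i(s)$. It is \emph{small} if these integers are
nonnegative and written in unary. For example, the cost is a tally, and the
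values of $\score^k(c)$ and $N(c,c')$ after the bribery are small tallies.

\begin{lemma}\label{lem:dp}
  Given a tally $W$ and a polynomial-time decidable condition on the values of
  at most three small tallies, we can compute in polynomial time the minimum of
  $W$ over the briberies that meet the condition ($\infty$ if there are none).
\end{lemma}
\begin{proof}
  Write $W=\sum_i w_i(s_i)$. Combine the small tallies into a vector
  $\sum_i g_i(s_i)$ with $g_i(s)\in\{0,\ldots,M\}^3$, where $M$ is at most the
  input length. Let $T_j(z)$ be the minimum of $\sum_{i\leq j}w_i(s_i)$ subject
  to $\sum_{i\leq j}g_i(s_i)=z$. Then $T_0(0)=0$, $T_0(z)=\infty$ for $z\neq0$,
  and
  \[
    T_j(z)=\min_{s\colon \rho_j(s)<\infty}
      \bigl(T_{j-1}(z-g_j(s))+w_j(s)\bigr).
  \]
  Only entries with $z\in\{0,\ldots,nM\}^3$ can be finite, so we can compute
  them all in polynomial time. We return the least $T_n(z)$ over those $z$ that
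  meet the condition.
\end{proof}

In the algorithms below, scores and values of $N$ refer to the election after
the bribery.

\subsection{Scoring Protocols}

\begin{theorem}\label{thm:scoring}
  For scoring protocols given in the input, \dsb{} is in $\p$ if the scores or
  the prices are encoded in unary.
\end{theorem}
\begin{proof}
  A bribery is successful exactly if $\score(d)\leq\score(c)$ for some
  $c\neq d$. We apply Lemma~\ref{lem:dp} for each $c$. With unary scores,
  $\score(d)$ and $\score(c)$ are small tallies, so we minimize the cost subject
  to this inequality and compare the result with $B$. With unary prices, the
  cost is a small tally, so we minimize $\score(d)-\score(c)$ subject to the
  cost being at most $B$ and compare the result with $0$.
\end{proof}

\begin{theorem}\label{thm:binary}
  For scoring protocols given in the input, \dsb{} is $\np$-complete if the
  scores and the prices are encoded in binary.
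\end{theorem}
\begin{proof}
  Take a \textsc{Partition} instance $a_1,\ldots,a_\ell$ with sum $2H$ and
  $\ell\geq2$. Let $\alpha_j=a_j+\cdots+a_\ell$ for $j\leq\ell$, and
  $\alpha_j=0$ for $j>\ell$. Voter $i\in[\ell]$ has $d$ in position $i$ and a
  rival $p$ in position $i+1$. Two more votes begin with $d\succ p$ and
  $p\succ d$. The other top $\ell+1$ positions of the votes are filled with
  dummies, using a new dummy each time, and the votes are completed arbitrarily.
  Swapping $d$ with $p$ in vote $i\in[\ell]$ costs $a_i$, every other possible
  nonzero shift costs $2H$, and $B=H$.

  Only the swaps can be affordable, and swaps of total cost $x$ leave
  $\score(d)-\score(p)=2H-2x$. Each dummy has at most $\alpha_1$ points, while
  $d$ has at least $\alpha_1+\alpha_2>\alpha_1$. So a bribery is affordable and
  successful exactly if it consists of swaps of total cost $H$.
\end{proof}

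\subsection{The Bucklin Family of Rules}

\begin{theorem}\label{thm:bucklin}
  For Bucklin and Simplified Bucklin, \dsb{} is in $\p$.
\end{theorem}
\begin{proof}
  We claim that a bribery is successful exactly if, for some $c\neq d$ and
  $k\in[m]$,
  \[
    \score^{k-1}(d)<\maj\leq\score^k(c)
    \quad\text{and, for Bucklin only,}\quad
    \score^k(d)\leq\score^k(c).
  \]
  If the bribery is successful, take a winner $c\neq d$ and the winning round
  $k$. Conversely, the condition implies that the winning round is at most $k$.
  If it is less than $k$, then $d$ has no majority in it and does not win. If it
  is $k$, then $c$ wins whenever $d$ does.

  The condition involves at most three small tallies, so for each $c$ and $k$
  Lemma~\ref{lem:dp} gives the least cost of meeting it.
\end{proof}

\subsection{The Copeland Rule}

When $d$ is shifted back, it passes a prefix of the candidates ranked behind it,
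and it loses to an opponent once it has passed that opponent often enough. The
following problem keeps only this aspect of the bribery.

\begin{definition}
  An instance of \pc{} consists of a finite set $X$, words $L_1,\ldots,L_r$ over
  $X\cup\{\blank\}$, and integers $t,K\geq1$ and $B\geq0$ written in unary. The
  symbol $\blank$ is called a blank, and no other symbol occurs twice in one
  word. A solution is a choice of one (possibly empty) prefix of each word, of
  total length at most $B$, that covers at least $K$ members of $X$. Here
  $x\in X$ is \emph{covered} if it occurs in at least $t$ of the chosen
  prefixes. The question is whether a solution exists.
\end{definition}

\begin{lemma}\label{lem:election}
  A \pc{} instance can be turned in polynomial time into a \dsb{} instance with
  unit prices, budget $B$, and $2r+2t+1$ voters that has the same answer under
  Copeland$^\alpha$, for every $\alpha$.
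\end{lemma}
\begin{proof}
  Appending blanks to words and adding unused members to $X$ do not change the
  answer, so we assume that every word has length at least $B$ and that $|X|>K$.
  Fix $X'\subseteq X$ with $|X'|=K+1$. Replace each occurrence of a blank by a
  new candidate, and let $F$ be the set of these candidates. The other
  candidates are $d$, a rival $p$, the members of $X$, and three blocks
  $D_1,D_2,D_3$ of $B+K+1$ candidates each.

  For each word $L_i$ there is a \emph{word vote} $d\succ L_i\succ\cdots$,
  completed arbitrarily, and a vote that is its exact reverse. The remaining
  votes form three \emph{rows}:
  \begin{align*}
    t\text{ votes}\colon\quad
      & p\succ d\succ D_1\succ D_2\succ D_3\succ F\succ X,\\
    t\text{ votes}\colon\quad
      & d\succ D_2\succ D_3\succ D_1\succ F\succ X\succ p,\\
    1\text{ vote}\colon\quad
      & X'\succ p\succ X\setminus X'\succ d\succ D_3\succ D_1\succ D_2\succ F.
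  \end{align*}
  There are $2r+2t+1$ voters, so no margin is ever zero and the winners are the
  candidates with the fewest losses. Each word vote cancels with its reverse,
  and any two rows outweigh the third. Hence, before the bribery, each contest
  goes to the candidate that is ranked higher in at least two rows.

  \medskip\noindent\emph{The opponents of $d$.}
  Candidate $p$ is first in the first row and last in the second, so the third
  row decides its contests: $p$ loses exactly to the $K+1$ members of $X'$. No
  bribery changes this, as $p$ already defeats $d$. Every other opponent of $d$
  loses to a whole block, because $D_1$ defeats $D_2$, $F$, and $X$, block $D_2$
  defeats $D_3$, and $D_3$ defeats $D_1$. These contests do not involve $d$, so
  they do not change either. Thus the least number of losses among the opponents
  is always $K+1$, and a bribery is successful exactly if it leaves $d$ with at
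  least $K+1$ losses.

  \medskip\noindent\emph{The losses of $d$.}
  Initially $d$ loses to $p$, has margin $2t-1$ over each member of $X$, and has
  margin $2t+1$ over everyone else. Passing a candidate in one vote lowers the
  margin by two. So $d$ needs $t$ passes to lose to a member of $X$, and $t+1$
  passes to lose to a member of $F\cup D_1\cup D_2\cup D_3$.

  Consider a bribery of cost at most $B$. In the $i$-th word vote, $d$ passes a
  prefix of $L_i$. In the reversed votes, $d$ is last and cannot move. In the
  $j$-th row, $d$ passes only members of $D_j$. Hence each member of
  $F\cup D_1\cup D_2\cup D_3$ is passed at most $t$ times, and members of $X$
  are passed only in word votes. It follows that $d$ loses exactly to $p$ and to
  the members of $X$ covered by the passed prefixes.

  \medskip
  Therefore a bribery of cost at most $B$ is successful exactly if its prefixes
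  cover at least $K$ members of $X$. These prefixes have total length at most
  $B$. Conversely, any prefixes of total length at most $B$ can be passed within
  the budget, by bribing only the word votes whose prefix is nonempty.
\end{proof}

It remains to choose the words.

\begin{theorem}\label{thm:budget}
  For Copeland$^\alpha$ with rational $\alpha\in[0,1]$ and unit prices, \dsb{}
  is $\np$-complete, and it is $\wone$-hard parameterized by the budget or by
  the number of affected voters.
\end{theorem}
\begin{proof}
  Let $(G,k)$ be a \clique{} instance with $2\leq k\leq|V(G)|$. Take one word
  $\blank\,u\,v$ for each edge $\{u,v\}$, and set
  \[
    X=V(G),\qquad t=k-1,\qquad K=k,\qquad B=3\tbinom k2.
  \]
  The whole words of the edges of a $k$-clique form a solution.

  Conversely, let a solution cover a set $Q$ of $k$ vertices. Members of $Q$
  then fill at least $k(k-1)=\frac23B$ positions of the chosen prefixes. But
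  they fill at most two thirds of any nonempty prefix, with equality only for
  the whole word of an edge inside $Q$. So the total length is exactly $B$ and
  all nonempty prefixes are of this kind. Thus $Q$ contains $\binom k2$ edges
  and is a clique.

  Now apply Lemma~\ref{lem:election}. The budget depends only on $k$. With unit
  prices an affordable bribery affects at most $B$ voters, so $B$ also serves as
  the bound on the number of affected voters.
\end{proof}

\begin{theorem}\label{thm:voters}
  For Copeland$^\alpha$ with rational $\alpha\in[0,1]$ and unit prices, \dsb{}
  is $\wone$-hard parameterized by the number of voters.
\end{theorem}
\begin{proof}
  Let $G$ be a \mis{} instance with $h$ colors. Edges inside a color class are
  irrelevant, so we delete them. Let $\lambda=|V(G)|$. The \emph{segment} $S(v)$
  of a vertex $v$ lists the edges incident to $v$, padded with blanks to length
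  $\lambda$. For color $i$, with vertices $v_1,\ldots,v_q$, let
  \[
    P_i=v_1\,S(v_1)\;v_2\,S(v_2)\;\cdots\;v_q\,S(v_q).
  \]
  The words are $P_1,\ldots,P_h$ and their reverses, and we set
  \[
    X=V(G)\cup E(G),\qquad t=1,\qquad K=|X|,\qquad
    B=\textstyle\sum_{i=1}^h|P_i|-h\lambda.
  \]
  Choosing prefixes of $P_i$ and of its reverse means choosing a prefix and a
  suffix of $P_i$. The positions in neither of them form a possibly empty
  interval, the \emph{gap} of $P_i$.

  In a solution every vertex is covered, so each gap lies inside a segment and
  has length at most $\lambda$. The budget forces the gaps to have total length
  at least $h\lambda$. Hence the gaps are whole segments
  $S(u_1),\ldots,S(u_h)$, where $u_i$ has color $i$. Any choice of gaps of this
  form uses total length exactly $B$ and covers all vertices. An edge occurs
  just in the segments of its two endpoints, so it is left uncovered exactly if
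  both endpoints are among $u_1,\ldots,u_h$. Thus a solution exists exactly if
  $G$ has a multicolored independent set. Lemma~\ref{lem:election} gives an
  equivalent instance with $4h+3$ voters.
\end{proof}

The next observation is not needed for Theorem~\ref{thm:main}. It strengthens
one of its claims to match the constructive case~\cite[Theorem~5]{BCFNN}.

\begin{observation}\label{obs:wtwo}
  For Copeland$^\alpha$ with rational $\alpha\in[0,1]$ and unit prices, \dsb{}
  is $\wtwo$-hard parameterized by the number of affected voters.
\end{observation}
\begin{proof}
  Take a \textsc{Set Cover} instance with $U\neq\emptyset$ and at least $k$
  subsets, and let $M=k|U|+1$. For each subset, form a word of $M$ blanks
  followed by its members. Set $X=U$, $t=1$, $K=|U|$, and $B=k(M+|U|)$. Apply
  Lemma~\ref{lem:election} and allow $k$ affected voters. The whole words of a
  cover by at most $k$ subsets form a solution, and the corresponding bribery
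  affects at most $k$ voters. Conversely, $B<(k+1)M$, so in any solution at most
  $k$ prefixes reach past the blanks, and their subsets cover $U$.
\end{proof}

\subsection{The Maximin Rule}

\begin{theorem}\label{thm:maximin}
  For Maximin, \dsb{} is in $\p$.
\end{theorem}
\begin{proof}
  For $c\neq d$, let $\mu_c=\min_{x\notin\{c,d\}}N(c,x)$, or $\infty$ if there
  is no such $x$. This number does not depend on the bribery, and the score of
  $c$ is $\min\{\mu_c,N(c,d)\}$. So a bribery is successful exactly if there are
  candidates $c,c'\neq d$, possibly equal, with
  \[
    N(d,c')\leq\min\{\mu_c,\,N(c,d)\}.
  \]
  This condition involves two small tallies, so for each $c$ and $c'$
  Lemma~\ref{lem:dp} gives the least cost of meeting it.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions}\label{sec:conclusions}

The classification of Kaczmarczyk and Faliszewski rests on two lemmas. In the
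easy cases, after trying polynomially many choices of candidates and rounds, it
suffices to track at most three small tallies. Under Copeland, a single election
encodes every instance of \pc{}, and Table~\ref{tab:summary} lists the instances
that we used. Unless $\fpt=\wone$, no reduction can bound the budget and the
number of voters at the same time, because the problem is fixed-parameter
tractable for the two together~\cite[Observation~3]{KF}. This is why
Theorem~\ref{thm:main} calls for two choices of words.

\begin{table}[ht]
  \centering
  \begin{tabular}{l|lcl}
    \toprule
    Source problem & Words & $t$ & Bounded parameters\\
    \midrule
    \clique{} & one per edge & $k-1$ & budget, affected voters\\
    \textsc{Multicol.\ Ind.\ Set} & two per color & $1$ & voters\\
    \textsc{Set Cover} & one per subset & $1$ & affected voters\\
    \bottomrule
  \end{tabular}
  \caption{The three uses of Lemma~\ref{lem:election}. The last one is needed
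    only for Observation~\ref{obs:wtwo}.}
  \label{tab:summary}
\end{table}

Two questions seem natural. The first is whether \pc{} can be used to carry the
inapproximability results for constructive Copeland shift bribery~\cite{FMS} over
to the destructive setting. The second is whether an equally simple election
exists for other rules that depend only on the majority relation.

\end{document}
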